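# Adaptive Scheduling and Allocation in Markovian Networks: An Exact Product Form at Every Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling and resource allocation in networks with Poisson arrivals of unknown rate, exponential service, and convex constraints and costs. Each queue keeps a price that integrates a function of its own backlog, and the rates respond to price differences. For every topology, strictly feasible load and adaptation gain, we find an invariant law of the closed loop in closed form. The backlogs are independent, with laws chosen by the designer subject to a bounded-ratio condition. The prices follow the Gibbs law of the Lagrange dual of the static allocation problem. Under non-degeneracy conditions, the process converges to this law exponentially in $L^2$, at every gain. In particular, given an over-scheduling margin $\phi>1$, a scheduler that sees only which queues are empty gives every queue a geometric stationary backlog of mean $1/(\phi-1)$. A second tuning has excess cost $O(D^{-2})$ at mean backlog $D$ for smooth costs. A price-dependent variant comes arbitrarily close to the optimal static cost in the model of Ren, Vlahakis, Athanasopoulos and Jungers, for all loads in a compact strictly feasible range at once.

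## I. Introduction

A distributed computing system must decide where to send requests and how fast to serve them, usually without knowing the load. Ren, Vlahakis, Athanasopoulos and Jungers [1], building on [2], drive these decisions with a very small signal: whether the dispatcher's backlog is zero. Their rates follow an additive increase multiplicative decrease (AIMD) law and may exceed the load by an over-scheduling factor $\phi$. The objective in [1] uses the response time of queues with random arrivals. The feedback loop, however, is analysed for a constant fluid input, and is tuned from an optimum computed in advance. Random workloads and resource constraints are listed as open challenges in [2].

The difficulty is that adapting rates and fluctuating queues act on each other. Networks with static rates have product-form laws [3], but good static rates require knowledge of the load. Back-pressure [4], [5] needs no such knowledge, but its stationary law is not known in general, and its backlog can grow quadratically with the number of hops [6]. Price-based methods [7] are usually justified in stochastic networks by making the adaptation much slower than the queues [8]. Balanced allocations and their emulations [9], [10] are load-oblivious and rest on a product form, but they use prescribed routes and the whole backlog vector.

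In this paper we give a price mechanism for which the interaction can be solved exactly, with no separation of time scales. We assume Poisson arrivals, exponential service and a strictly feasible load. The results are as follows.

1. Any positive product law with bounded successive ratios can be made the stationary law of the backlogs. The prices are then independent of the backlogs and have an explicit Gibbs law. With $n$ queues and gain $\kappa$, the nominal flows cost on average at most $n\kappa$ more than the optimum (Theorem 1).
2. If the chosen laws satisfy a Poincaré inequality and the flows keep the network uniformly connected, convergence in $L^2$ is exponential at every gain (Theorem 2).
3. Three tunings give a one-bit scheduler whose backlog law does not depend on the topology, the square-root cost–delay trade-off for smooth costs, and near-optimality for the objective of [1] under unknown load (Theorems 3–5).

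The one-bit scheduler keeps the feedback signal and the over-scheduling margin of [1], but replaces the AIMD jump by a gradual decrease. We make no claim about AIMD itself.

Several ideas come from elsewhere. The dependence of our rates on the backlog is that of migration processes [3]. The closest exact results concern processes with inert drift. Burdzy and White [11] characterise product forms for a finite Markov chain coupled to an integrator, and [12], [13] find product forms with a Gaussian factor for reflected diffusions. To our knowledge, the solution for controlled queueing networks and its identification with the Lagrange dual are new. The convergence proof uses the hypocoercivity method of [14], applied to piecewise deterministic samplers in [15]. The bound $n\kappa$ parallels an estimate for simulated annealing [16].

Section II states the problem and Section III derives the stationary law. Section IV treats convergence and tuning. Section V gives examples, and Section VI concludes.

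**Notation.** $\mathbb N:=\{0,1,\ldots\}$. The unit vectors of $\mathbb R^n$ are $e_1,\ldots,e_n$, and $e_0:=0$. The Euclidean norm is $|\cdot|$. For a function $f(w,\theta)$ on $\mathbb N^n\times\mathbb R^n$, the symbols $\nabla$ and $\partial_i$ refer to $\theta$, and $\Delta_if(w,\theta):=f(w+e_i,\theta)-f(w,\theta)$. The law $\mathrm{Geom}(\rho)$ has masses $(1-\rho)\rho^k$, $k\in\mathbb N$.

## II. Problem Formulation

Consider queues $i\in\mathcal N:=\{1,\ldots,n\}$ with backlogs $w_i\in\mathbb N$. A queue may be a dispatcher, a computing node, or one class of requests at one location. The index $0$ denotes the outside. Requests arrive at queue $i$ as a Poisson process of rate $\lambda_i\ge0$, independently across queues.

Let $\mathcal E$ be a set of links $(i,j)$ with $i\in\mathcal N$, $j\in\mathcal N\cup\{0\}$ and $j\ne i$. A request moves from $i$ to $j$ with intensity $u_{ij}$. The scheduler chooses these rates, with $u_{ij}=0$ when $w_i=0$.

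The *nominal flows* range over a compact convex set $\mathcal X\subset[0,\infty)^{\mathcal E}$ and have a continuous convex cost $C$. Writing $(Mx)_i:=\sum_jx_{ij}-\sum_jx_{ji}$ for the net outflow, the static problem is
$$C^*(\lambda):=\min\{C(x):x\in\mathcal X,\ Mx=\lambda\}.\tag{1}$$

**Assumption 1.** There is $\zeta>0$ such that $\lambda+[-\zeta,\zeta]^n\subset M\mathcal X$.

This is strict feasibility. It holds if every queue has a path to $0$ and some interior point $x$ of $\mathcal X$ satisfies $Mx=\lambda$.

### A. Price Mechanism

Queue $i$ keeps a price $\theta_i\in\mathbb R$, and $\theta_0:=0$. Fix a Borel choice of
$$x(\theta)\in\arg\max_{x\in\mathcal X}\Big\{\sum_{(i,j)\in\mathcal E}(\theta_i-\theta_j)x_{ij}-C(x)\Big\}.\tag{2}$$
The designer chooses a gain $\kappa>0$ and, for each queue, a *target*: a strictly positive probability mass function $\pi_i$ on $\mathbb N$. With $\pi_i(-1):=0$, put
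$$r_i:=\frac{\pi_i(w_i-1)}{\pi_i(w_i)},\qquad s_i:=r_i-1.$$
The mechanism is
$$\dot\theta_i=\kappa s_i,\qquad u_{ij}=r_i\,x_{ij}(\theta).\tag{3}$$
It does not involve $\lambda$. If $\mathcal X$ and $C$ split over the sending queues, each queue needs only its own backlog, its own price and the prices of its successors. For the target $\mathrm{Geom}(1/\phi)$ we have $r_i=\phi\mathbf 1\{w_i>0\}$, so the only measurement is whether the queue is empty.

We also allow a queue with a link to $0$ to use a price-dependent target $\pi_i(\cdot\,|\,\theta_i)$. Its exit flow then needs a correction. Define
$$y_{ij}(w,\theta):=x_{ij}(\theta)-\mathbf 1\{j=0\}\,\kappa\,\partial_i\log\pi_i(w_i|\theta_i),\qquad u_{ij}:=r_i\,y_{ij}(w-e_i,\theta),\tag{4}$$
where the derivative is set to zero if it does not exist. For *fixed* targets, meaning those independent of the price, (4) reduces to (3).

**Assumption 2.** The ratios $r_i$ are bounded, $\log\pi_i(k|\cdot)$ is Lipschitz uniformly in $k$, and $y\ge0$.

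For fixed targets only the first condition is a restriction. Under Assumption 2 the jump rates are bounded and the price dynamics is Lipschitz. Hence $(w(t),\theta(t))$ is a well-defined Markov process, whose semigroup we denote by $P_t$.

**Problem 1.** (1) Determine the stationary law of the closed loop. (2) Establish convergence without restricting the gain. (3) Tune the mechanism for small backlog and near-optimal cost when $\lambda$ is unknown.

## III. Stationary Scheduling and Allocation

### A. Dual Function and Gibbs Law

The Lagrange dual of (1) is
$$q(\theta):=\min_{x\in\mathcal X}\{C(x)+\theta^\top(\lambda-Mx)\},$$
and $x(\theta)$ attains the minimum. The function $q$ is concave and Lipschitz, and
$$\nabla q=\lambda-Mx(\theta)\ \text{ a.e.},\qquad q(\theta)\le\max_{\mathcal X}C-\zeta\|\theta\|_1.\tag{5}$$
The inequality follows by choosing $x$ with $Mx=\lambda+\zeta\,\mathrm{sign}(\theta)$. Thus $Z:=\int e^{q/\kappa}d\theta$ is finite, and we can define the probability densities
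$$\mu(\theta):=Z^{-1}e^{q(\theta)/\kappa},\qquad \nu(w,\theta):=\mu(\theta)\prod_{i=1}^n\pi_i(w_i|\theta_i).\tag{6}$$
Below, $\mathbb E_\nu$ is expectation under $\nu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$.

### B. Product Form at Every Gain

**Theorem 1.** Let Assumptions 1 and 2 hold, with any $\kappa>0$.

1. The law $\nu$ is invariant. In particular, for fixed targets, $w_1,\ldots,w_n,\theta$ are independent under this law and $w_i$ has law $\pi_i$.
2. Under $\nu$, the conditional mean of $u$ given $\theta$ is $x(\theta)$, and
$$C^*(\lambda)\le\mathbb E_\nu\,C(x(\theta))\le C^*(\lambda)+n\kappa.\tag{7}$$

*Proof.* Treat arrivals as links $(0,i)$ with $y_{0i}:=\lambda_i$ and $r_0:=1$, and let $\bar{\mathcal E}$ be the enlarged set of links. The proof rests on two identities. The definition of $r_i$ gives, for integrable $F$,
$$\mathbb E_\nu[r_iF\,|\,\theta]=\mathbb E_\nu[F(w+e_i,\theta)\,|\,\theta],\qquad \mathbb E_\nu[s_iF\,|\,\theta]=\mathbb E_\nu[\Delta_iF\,|\,\theta].\tag{8}$$
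By (4)–(6), the net inflow at queue $i$ satisfies
$$\sum_{j:(j,i)\in\bar{\mathcal E}}y_{ji}-\sum_{j:(i,j)\in\bar{\mathcal E}}y_{ij}=\partial_iq+\kappa\,\partial_i\log\pi_i=\kappa\,\partial_i\log\nu\quad\text{a.e.}\tag{9}$$

We first identify the generator. Let $\mathcal H^1:=\{f:f,\nabla f\in L^2(\nu)\}$ and
$$Tf:=\kappa s^\top\nabla f,\qquad Qf:=\sum_{\bar{\mathcal E}}r_i\,y_{ij}(w-e_i,\theta)\,[f(w-e_i+e_j,\theta)-f(w,\theta)].$$
Uniformly in $w$, the field $s$ is bounded and Lipschitz in $\theta$, and $\log\nu$ is Lipschitz in $\theta$. The price flow therefore induces a strongly continuous group on $L^2(\nu)$ that preserves $\mathcal H^1$. Its generator is the closure of $T$, with $\mathcal H^1$ as a core.

The operator $Q$ is bounded on $L^2(\nu)$, by (8) and the boundedness of $r$ and $y$. Hence $\mathcal L:=T+Q$ generates a strongly continuous semigroup and has the same core. This semigroup is $P_t$, because its perturbation series is the expansion of the uniformised process in the number of jumps.

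Next, reverse all links and the direction of the price flow:
$$\tilde Qg:=\sum_{\bar{\mathcal E}}r_j\,y_{ij}(w-e_j,\theta)\,[g(w-e_j+e_i,\theta)-g(w,\theta)],\qquad\tilde{\mathcal L}:=-T+\tilde Q.$$
Take $f,g\in\mathcal H^1$ and write $f_i:=f(w+e_i,\theta)$, and likewise $g_i$. By (8),
$$\langle Qf,g\rangle=\mathbb E_\nu\sum_{\bar{\mathcal E}}y_{ij}(f_j-f_i)g_i,\qquad\langle f,\tilde Qg\rangle=\mathbb E_\nu\sum_{\bar{\mathcal E}}y_{ij}f_j(g_i-g_j).\tag{10}$$
Subtracting and using (9),
$$\langle Qf,g\rangle-\langle f,\tilde Qg\rangle=\mathbb E_\nu\sum_{\bar{\mathcal E}}y_{ij}(f_jg_j-f_ig_i)=\kappa\sum_{i=1}^n\mathbb E_\nu[\Delta_i(fg)\,\partial_i\log\nu].$$
On the other hand, (8) and an integration by parts in $\theta_i$ give
$$\langle Tf,g\rangle+\langle f,Tg\rangle=\kappa\sum_{i=1}^n\mathbb E_\nu[\partial_i\Delta_i(fg)]=-\kappa\sum_{i=1}^n\mathbb E_\nu[\Delta_i(fg)\,\partial_i\log\nu].$$
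There is no boundary term, since $\nu\,\Delta_i(fg)$ and its gradient are integrable. Adding the last two displays yields
$$\langle\mathcal Lf,g\rangle=\langle f,\tilde{\mathcal L}g\rangle.\tag{11}$$
Taking $g=f$ and using (10), we also obtain
$$2\langle\mathcal Lf,f\rangle=-\mathbb E_\nu\sum_{\bar{\mathcal E}}y_{ij}(f_j-f_i)^2.\tag{12}$$
Since $\mathcal H^1$ is a core, (11) and (12) extend to all $f$ in the domain of $\mathcal L$. With $g=1$, (11) gives $\mathbb E_\nu\mathcal Lf=0$ on that domain, which proves the first item.

For the second item, (8) gives $\mathbb E_\nu[u_{ij}|\theta]=\mathbb E_\nu[y_{ij}|\theta]=x_{ij}(\theta)$, because $\sum_k\partial_i\pi_i(k|\theta_i)=0$ a.e. Integration by parts gives
$$\mathbb E_\nu\nabla q=0,\qquad \mathbb E_\nu[\theta^\top\nabla q]=-n\kappa.$$
The first identity says that $\mathbb E_\nu x(\theta)$ is feasible in (1), so Jensen's inequality gives the lower bound in (7). Finally, $C(x(\theta))=q-\theta^\top\nabla q$ a.e., and $q\le C^*(\lambda)$ by weak duality. This gives the upper bound. ∎

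With fixed targets, the load, topology, cost and gain affect only the law of the prices. The next result shows that the integrator in (3) is forced, among smooth controllers, by a separation of this kind.

**Proposition 1.** Consider a controller with state $z$ in an open subset of $\mathbb R^d$, $C^1$ dynamics $\dot z=v(w,z)$ and link rates $u(w,z)$, none depending on $\lambda$. Let $\pi$ be a product of fixed targets. Suppose that, for the loads $\lambda$ and $\lambda+\epsilon e_i$ with $\epsilon>0$, the stationary forward equation has solutions $\pi(w)g(z)$ and $\pi(w)\hat g(z)$, where $g,\hat g$ are positive and $C^1$. Then $\vartheta:=\epsilon^{-1}\log(\hat g/g)$ satisfies $\dot\vartheta=s_i$ along every trajectory.

*Proof.* Divided by $\pi g$, the forward equation reads $v^\top\nabla_z\log g=\sum_j\lambda_js_j+h(w,z)$, where $h$ depends on neither $\lambda$ nor $g$. Subtract this from the equation for $\hat g$. ∎

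## IV. Price Mechanism

### A. Convergence at Every Gain

For $z\in\mathbb R^n$, with $z_0:=0$, define
$$\Sigma_{w,\theta}(z):=\sum_{\bar{\mathcal E}}y_{ij}(w,\theta)(z_j-z_i)^2.$$
This form is positive definite exactly when the links with positive flow, ignoring direction, connect every queue to $0$.

**Assumption 3.** There are $c_\pi,\sigma>0$ such that the following holds.

1. Every target, at every price, satisfies $\operatorname{Var}h(k)\le c_\pi\mathbb E(h(k+1)-h(k))^2$ for all square-integrable $h$.
2. $\Sigma_{w,\theta}(z)\ge\sigma|z|^2$ for all $w,\theta,z$.

The second item holds if all $\lambda_i>0$, or if a spanning tree of links always carries a fixed positive flow. The first holds with $c_\pi=\rho/(1-\sqrt\rho)^2$ whenever $\pi_i(k+1)\le\rho\,\pi_i(k)$ for all $k$, where $\rho<1$. Indeed, if $h(0)=0$, then in $L^2(\pi_i)$
$$\|h\|\le\sqrt\rho\,\|h(\cdot+1)\|\le\sqrt\rho\,\big(\|h\|+\|h(\cdot+1)-h\|\big).$$

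Since $\mu$ is log-concave, it satisfies a Poincaré inequality [17]: for an absolute constant $c_0$,
$$\operatorname{Var}_\mu\psi\le c_\mu\int|\nabla\psi|^2d\mu,\qquad c_\mu\le c_0\int|\theta|^2d\mu.\tag{13}$$
Put
$$\Pi f:=\mathbb E_\nu[f|\theta],\qquad f^\perp:=f-\Pi f,\qquad a:=\frac{\kappa^2}{c_\pi c_\mu},\qquad R:=\|\lambda\|_1+\max_{\mathcal X}\|x\|_1.$$
The dissipation (12) controls only $f^\perp$. The following proposition supplies a test function that controls $\Pi f$.

**Proposition 2.** Let Assumptions 1–3 hold. For each $g\in L^2(\mu)$ of mean zero, there is a unique $\psi=:Sg\in H^1(\mu)$ of mean zero such that $\langle T\psi,T\chi\rangle=\langle g,\chi\rangle$ for all $\chi\in H^1(\mu)$. Moreover $T\psi\in\mathcal H^1$, $\Pi T\psi=0$, and there is $b<\infty$, independent of $g$, with
$$\|T\psi\|\le a^{-1/2}\|g\|,\qquad\Pi\tilde{\mathcal L}T\psi=g,\qquad\|(\tilde{\mathcal L}T\psi)^\perp\|\le b\|g\|.\tag{14}$$
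If the targets are fixed and $r_i\le2$, then $c_\pi\ge1$ and one may take $b^2=4c_\pi+64c_\pi R^2/a$.

*Proof.* Given $\theta$, the $s_i$ are independent and centred, so $\Pi T\psi=0$. Their variances $I_i(\theta_i)$ are bounded and Lipschitz. Apply (8) to $\min\{w_i,k\}$, use the Cauchy–Schwarz inequality and Assumption 3, and let $k\to\infty$. This gives $I_i\ge1/c_\pi$. Thus, for $\psi$ of mean zero,
$$\|T\psi\|^2=\kappa^2\,\mathbb E_\nu\sum_iI_i(\partial_i\psi)^2\ge\frac{\kappa^2}{c_\pi}\|\nabla\psi\|^2\ge a\|\psi\|^2.\tag{15}$$
The Lax–Milgram lemma gives existence, uniqueness and the first bound in (14).

The function $\psi$ is a weak solution of
$$-\kappa^2\sum_i\partial_i(\mu I_i\partial_i\psi)=\mu g.\tag{16}$$
On a cube of side $2$, divide (16) by the value of $\mu$ at the centre. The coefficients are then bounded, Lipschitz and elliptic, uniformly over cubes. The interior estimate [18, Thm. 8.8] bounds the $H^2$ norm of $\psi$ on the concentric unit cube by a constant times the sum of its $H^1$ norm and the $L^2$ norm of $g$ on the larger cube. Square, multiply by the central value of $\mu$, and sum over a lattice. This gives $\|\psi\|_{H^2(\mu)}\le\mathrm{const}\,\|g\|$. Hence $T\psi\in\mathcal H^1$ and $b<\infty$.

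For $\chi\in H^1(\mu)$ we have $\mathcal L\chi=T\chi$. So (11) gives $\langle\chi,\tilde{\mathcal L}T\psi\rangle=\langle\chi,g\rangle$, which is the middle identity in (14).

Now let the targets be fixed and $r_i\le2$. Then $|s_i|\le1$, so $I_i\le1$ and $c_\pi\ge1$. With $H:=\kappa^2\nabla^2\psi$,
$$\tilde{\mathcal L}T\psi=-s^\top Hs+\tilde QT\psi.$$
Since $\operatorname{Var}(s_i^2)\le I_i\le c_\pi I_i^2$, independence gives
$$\operatorname{Var}(s^\top Hs\,|\,\theta)=\sum_iH_{ii}^2\operatorname{Var}(s_i^2)+2\sum_{i\ne j}I_iI_jH_{ij}^2\le2c_\pi\sum_{i,j}I_iI_jH_{ij}^2.$$
For smooth $q$ and $\psi\in C_c^\infty$, with $g$ defined by (16), integration by parts gives Bochner's identity
$$\|g\|^2=\mathbb E_\nu\sum_{i,j}I_iI_j\big(H_{ij}^2-\kappa^3\,\partial_i\partial_jq\;\partial_i\psi\,\partial_j\psi\big).$$
Concavity of $q$ therefore gives $\mathbb E_\nu\sum I_iI_jH_{ij}^2\le\|g\|^2$. This inequality extends to our $q$ by mollification, and to $\psi\in H^2(\mu)$ by density, because $\nabla q$ is bounded. Hence $\|(s^\top Hs)^\perp\|^2\le2c_\pi\|g\|^2$.

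The total jump rate of $\tilde Q$ is at most $2R$, and one jump changes $s$ by at most $2\sqrt2$ in norm. By (15),
$$\|\tilde QT\psi\|^2\le32R^2\kappa^2\|\nabla\psi\|^2\le32c_\pi R^2\|g\|^2/a.$$
Combining the two bounds gives the stated $b$. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, with any $\kappa>0$.

1. Suppose that $\Sigma_{w,\theta}$ is positive definite $\nu$-a.e. Then, for every initial law absolutely continuous with respect to $\nu$ and every $f\in L^1(\nu)$, the time average of $f$ converges almost surely to $\mathbb E_\nu f$.
2. Under Assumption 3 there is $\tau<\infty$ such that, for all $f\in L^2(\nu)$ and $t\ge0$,
$$\|P_tf-\mathbb E_\nu f\|\le\sqrt3\,e^{-t/\tau}\,\|f-\mathbb E_\nu f\|.\tag{17}$$
If, in addition, the targets are fixed and $r_i\le2$, one may take
$$\tau=\frac{200\,c_\pi^2}{\sigma}\Big(1+\frac{R^2c_\pi c_\mu}{\kappa^2}\Big).\tag{18}$$

*Proof.* For the first item, let $f\in L^2(\nu)$ satisfy $\mathcal Lf=0$. By (12) all $\Delta_if$ vanish, so $f$ depends only on $\theta$, and $s^\top\nabla f=0$ weakly for every $w$. Subtracting the equations at $w=0$ and $w=e_i$ gives $\partial_if=0$. Thus $f$ is constant, $\nu$ is ergodic, and Birkhoff's theorem applies.

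For the second item, by density it suffices to start from a mean-zero function in the domain of $\mathcal L$. Write $f$ for its image under $P_t$, and put
$$\psi:=S\Pi f,\qquad\psi':=S\Pi\mathcal Lf,\qquad G:=\langle f,T\psi\rangle.$$
By (12), Assumption 3 and tensorisation of the Poincaré inequality,
$$\frac{d}{dt}\|f\|^2\le-\sigma\sum_i\|\Delta_if\|^2\le-\frac{\sigma}{c_\pi}\|f^\perp\|^2.\tag{19}$$
By Proposition 2, $|G|\le a^{-1/2}\|f^\perp\|\,\|\Pi f\|\le\|f\|^2/(2\sqrt a)$. Also
$$\dot G=\langle\mathcal Lf,T\psi\rangle+\langle f,T\psi'\rangle.$$
By (11) and (14), the first term is at least $\|\Pi f\|^2-b\|f^\perp\|\,\|\Pi f\|$. For the second term,
$$\|T\psi'\|^2=\langle\mathcal Lf,\psi'\rangle=\langle f,\tilde{\mathcal L}\psi'\rangle=-\langle f,T\psi'\rangle=-\langle f^\perp,T\psi'\rangle.$$
Hence $\|T\psi'\|\le\|f^\perp\|$ and $\langle f,T\psi'\rangle\ge-\|f^\perp\|^2$. Young's inequality now gives
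$$\dot G\ge\tfrac12\|f\|^2-\tfrac12(3+b^2)\|f^\perp\|^2.\tag{20}$$

Set $c:=(3+b^2)c_\pi/(2\sigma)+a^{-1/2}$ and $V:=c\|f\|^2-G$. Then $\frac c2\|f\|^2\le V\le\frac{3c}2\|f\|^2$. By (19) and (20),
$$\dot V\le-\tfrac12\|f\|^2\le-V/(3c).$$
This proves (17) with $\tau=6c$. To obtain (18), insert the value of $b$ from Proposition 2 and use $c_\pi\ge1$, $\sigma\le R$ and $2a^{-1/2}\le(1+R^2/a)/R$. ∎

Both items apply when the initial backlog is fixed and the initial prices are drawn from a bounded density of compact support. The initial density is then in $L^2(\nu)$, so (17) gives exponential convergence in total variation.

### B. Tuning of the Targets

#### 1) One-bit design

Let $\mathcal U\subset[0,\infty)^{\mathcal E}$ be the set of physically allowed rate vectors. Assume that it is compact and convex, has nonempty interior, and is closed under decreasing coordinates towards zero. It may couple the links arbitrarily. Given $\phi>1$, take $\mathcal X:=\mathcal U/\phi$ and all targets equal to $\mathrm{Geom}(1/\phi)$. The mechanism becomes
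$$\dot\theta_i=\kappa\big(\phi\mathbf 1\{w_i>0\}-1\big),\qquad u_{ij}=\phi\,x_{ij}(\theta)\,\mathbf 1\{w_i>0\},\tag{21}$$
and $u\in\mathcal U$ at all times. For $C=0$, this is back-pressure with each queue length replaced by a counter of the time that the queue has been nonempty.

**Theorem 3.** Consider (21), and let Assumption 1 hold for $\mathcal X=\mathcal U/\phi$.

1. For every $C$ and $\kappa$, the backlogs under the invariant law $\nu$ are independent $\mathrm{Geom}(1/\phi)$ variables, each of mean $1/(\phi-1)$. If $C(x)=\sum x_{ij}\log x_{ij}$ and the initial law is absolutely continuous, this is almost surely their long-run empirical law.
2. Let $C=0$, $\kappa=1$ and $R_0:=\max_{\mathcal X}\|Mx\|_\infty$. Start with empty queues and independent prices of density $R_0e^{-2R_0|\theta_i|}$. Then, for all $t\ge0$,
$$\frac1n\sum_{i=1}^n\mathbb E\,w_i(t)\le\frac{2}{\log\phi}\,\log\frac{4R_0\phi}{\zeta(\phi-1)}.$$
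3. If $C=0$, $\phi\le2$ and all $\lambda_i>0$, then (17) holds with $\tau$ at most an absolute constant times $n^2R^2/\big(\zeta^2(\phi-1)^6\min_i\lambda_i\big)$.

*Proof.* The stationary law is given by Theorem 1. For the entropic cost, $x(\theta)$ is strictly positive, because $-x\log x$ has infinite slope at zero. Assumption 1 makes $M$ surjective, so the links connect every queue to $0$. The first item of Theorem 2 therefore applies.

For the second item, $-2R_0\|\theta\|_1\le q(\theta)\le-\zeta\|\theta\|_1$. Hence $Z\le(2/\zeta)^n$, and the initial law is at most $B^n\nu$, where $B:=2R_0\phi/(\zeta(\phi-1))$. By invariance of $\nu$, the same bound holds at all times. Consequently
$$\mathbb E\,\phi^{\sum_iw_i(t)/2}\le B^n(1+\phi^{-1/2})^n\le(2B)^n,$$
and Jensen's inequality gives the claim.

For the third item, take $\sigma=\min_i\lambda_i$ and $c_\pi=(\sqrt\phi-1)^{-2}\le6(\phi-1)^{-2}$. Since $q$ is positively homogeneous, $-q/\kappa$ has the Gamma law of shape $n$ under $\mu$. Thus (5) and (13) give $c_\mu\le c_0n(n+1)\kappa^2/\zeta^2$. Insert these bounds in (18), noting that $\zeta\le R$. ∎

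The value $1/(\phi-1)$ cannot be lowered as a guarantee for all such networks and loads. For one queue with $\mathcal U=[0,\bar u]$, every scheduler has mean backlog at least $\lambda/(\bar u-\lambda)$, which tends to $1/(\phi-1)$ as $\lambda\uparrow\bar u/\phi$. On the other hand, (21) is not work conserving, and its backlog does not shrink at light load.

#### 2) Cost–delay design

We next charge the cost to the actual rates $u$.

**Theorem 4.** Let Assumption 1 hold and $\mathcal X\subset[0,\bar x]^{\mathcal E}$. Suppose that $C$ is convex with an $L_C$-Lipschitz gradient on $[0,2\bar x]^{\mathcal E}$. Given $D\ge3$, put $\phi:=1+3/D$ and $\rho:=1/\phi$, and use the targets $\pi_i(k)=\binom{k+2}{2}(1-\rho)^3\rho^k$. Then $u\le\phi\,x(\theta)$ at all times, every backlog has mean $D$ under $\nu$, and
$$\mathbb E_\nu\,C(u)\le C^*(\lambda)+n\kappa+\frac{9L_C}{2D^2}\max_{\mathcal X}|x|^2.$$
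These targets satisfy the first item of Assumption 3.

*Proof.* The target is the law of a sum of three independent $\mathrm{Geom}(\rho)$ variables. This gives its mean and, by tensorisation, its Poincaré inequality. We have $r_i=\phi w_i/(w_i+2)\le\phi$. Direct summation gives
$$\mathbb E_\nu\frac1{w_i+2}=\frac{1-\rho}2,\qquad\mathbb E_\nu\frac1{(w_i+2)^2}\le\mathbb E_\nu\frac1{(w_i+1)(w_i+2)}=\frac{(1-\rho)^2}2.$$
Hence $\operatorname{Var}r_i\le(\phi-1)^2=9/D^2$. Expand $C$ to first order around $x(\theta)$. The linear term has conditional mean zero, and the remainder has conditional mean at most $9L_C|x(\theta)|^2/(2D^2)$. Now apply (7). ∎

With $\kappa=D^{-2}$ the excess cost is $O(D^{-2})$. This is the order of the Berry–Gallager lower bound for one queue with strictly convex cost [19]; see [20], [21] for controlled Markovian queues. In its discrete-time model, the load-oblivious multi-queue policy of [22] reaches that order up to logarithmic factors. Theorem 4 has no such factor, on any topology.

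#### 3) Optimal-strategy design

Finally, consider the system of [1]. A dispatcher $\mathrm d$ receives requests at a scalar rate $\lambda$ and forwards them, at total rate at most $\bar u$, to $m$ computing nodes. Node $i$ serves at rate $\gamma_i:=u_{i0}\le\gamma_i^{\max}$ and pays $\varphi_i(\gamma_i)$ per request. Here $\varphi_i(\gamma)=a_i\gamma^{b_i}+c_i\gamma+d_i$, with $a_i,c_i,d_i>0$ and $b_i>1$.

By Little's law, the mean response time at the nodes plus $K>0$ times the mean service cost is
$$\mathcal J:=\lambda^{-1}\,\mathbb E_\nu\sum_{i=1}^m\big(w_i+K\gamma_i\varphi_i(\gamma_i)\big).$$
The benchmark is the best static strategy for a known load:
$$\mathcal J^*(\lambda):=\inf\Big\{\sum_{i=1}^m\frac{x_i}{\lambda}\Big(\frac1{\gamma_i-x_i}+K\varphi_i(\gamma_i)\Big):\ \sum_ix_i=\lambda,\ \ 0\le x_i<\gamma_i\le\gamma_i^{\max}\Big\}.$$
This is problem (10) of [1], posed at the mean throughput $\lambda$ instead of the peak throughput $\phi\lambda$. The optimal utilisations depend on $\lambda$, which is why price-dependent targets are needed.

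**Theorem 5.** Let $\phi>1$, $\eta>0$, and let $\Lambda$ be a compact interval in $(0,\min\{\bar u/\phi,\sum_i\gamma_i^{\max}\})$. There is one tuning of (2)–(4) such that the following holds for every $\lambda\in\Lambda$.

1. All rate limits are respected at all times, and each node sets its service rate from its own backlog and price.
2. The law (6) is invariant, (17) holds, and the dispatcher's stationary backlog is $\mathrm{Geom}(1/\phi)$.
3. $\mathcal J\le\mathcal J^*(\lambda)+\eta$.

*Proof.* Fix a small $\epsilon>0$ and put $\bar\gamma_i:=\gamma_i^{\max}-\epsilon$. For $x\in[\epsilon,\bar\gamma_i-\epsilon]$ define
$$h_i(x):=\min_{x<\gamma\le\bar\gamma_i}\Big\{\frac1{\gamma-x}+K\varphi_i(\gamma)\Big\},\qquad C_i(x):=xh_i(x).$$
The function $h_i$ is convex, being a partial minimum of a jointly convex function. Comparing two arguments at the minimiser for the larger one shows that $h_i(x)-x/\bar\gamma_i^2$ is nondecreasing. Therefore $C_i(x)-x^2/\bar\gamma_i^2$ is convex, so $C_i$ is strongly convex.

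The minimiser $\Gamma_i(x)$ is the solution of $\gamma-(K\varphi_i'(\gamma))^{-1/2}=x$, capped at $\bar\gamma_i$. It is Lipschitz, because the left side has slope at least one.

Let $C:=\sum_iC_i(x_{i0})$, and define $\mathcal X$ by
$$x_{i0}\in[\epsilon,\bar\gamma_i-\epsilon],\qquad x_{\mathrm di}\ge0,\qquad\sum_ix_{\mathrm di}\le\bar u/\phi.$$
For small $\epsilon$, every load in a neighbourhood of $\Lambda$ is carried by an interior point of $\mathcal X$, so Assumption 1 holds.

Any static strategy can be perturbed, at arbitrarily small cost, to one with all $x_i>0$ and $\gamma_i<\gamma_i^{\max}$. Hence $C^*(\lambda)\to\lambda\mathcal J^*(\lambda)$ as $\epsilon\downarrow0$. These functions are convex, so the convergence is uniform on $\Lambda$. Fix $\epsilon$ such that $C^*(\lambda)\le\lambda(\mathcal J^*(\lambda)+\eta/2)$ on $\Lambda$.

By strong convexity, the flow $x_{i0}(\theta)$ in (2) is a Lipschitz function $X_i(\theta_i)$. Thus $\rho_i:=X_i/\Gamma_i(X_i)$ is Lipschitz, bounded away from zero, and at most some $\bar\rho_i<1$. Give the dispatcher the target $\mathrm{Geom}(1/\phi)$. With $N:=\lceil\kappa^{-1/2}\rceil$, give node $i$ the target
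$$\pi_i(k|\theta_i)\ \propto\ \rho_i(\theta_i)^{\min\{k,N\}}\;\bar\rho_i^{\,\max\{k-N,0\}}.$$
Then $|\partial_i\log\pi_i|=O(N)$, so the correction in (4) is $O(\sqrt\kappa)$. Here and below, constants are uniform in $k$, $\theta$ and $\lambda$.

For $1\le w_i\le N$ the service rate is $\Gamma_i(X_i)+O(\sqrt\kappa)$, and for $w_i>N$ it is at most a quantity of this form. For small $\kappa$ we therefore have $\gamma_i\le\gamma_i^{\max}$ and $y_{i0}\ge\epsilon/2$. Assumptions 2 and 3 hold, with $\sigma=\min\{\lambda,\epsilon/2\}$. This proves the first two items.

The target and $\mathrm{Geom}(\rho_i)$ are proportional on $\{0,\ldots,N\}$. Beyond $N$, both have mass and first moment $O(N\bar\rho_i^N)=O(\sqrt\kappa)$. Hence
$$\mathbb E_\nu[w_i+K\gamma_i\varphi_i(\gamma_i)\,|\,\theta]=\frac{\rho_i}{1-\rho_i}+KX_i\varphi_i(\Gamma_i(X_i))+O(\sqrt\kappa)=C_i(X_i)+O(\sqrt\kappa).$$
By (7), $\lambda\mathcal J\le C^*(\lambda)+(m+1)\kappa+O(\sqrt\kappa)$. Taking $\kappa$ small proves the third item. ∎

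In this design the dispatcher sends to the cheapest node whenever that node's price is below its own. This is the feedback counterpart of the price ordering that selects the active nodes in [1].

## V. Illustrative Examples

*One queue with a smooth rate.* Let $\mathcal X=[0,\bar x]$, $0<\lambda<\bar x$ and $C(x)=x\log x+(\bar x-x)\log(\bar x-x)$. Then $x(\theta)=\bar x/(1+e^{-\theta})$. Under (21), the offered rate $\phi x$ climbs towards the limit $\phi\bar x$ while the queue is nonempty, and decays while it is empty.

Theorem 1 can be checked by hand here. For a density proportional to $\phi^{-w}g(\theta)$, the balance equation at $w=0$ is $\kappa g'=(\lambda-x)g$. At each $w\ge1$ it is the same equation multiplied by $\phi-1$. Solving it shows that $x/\bar x$ has the law $\mathrm{Beta}(\lambda/\kappa,(\bar x-\lambda)/\kappa)$, independently of the backlog.

*A pipeline.* Take $n$ queues in series, each with peak rate $9.8$. Use the values $\phi=1.4$ and $\lambda=5.5$ of [1], with $C=0$ and $\kappa=1$. Stage $i$ serves its queue exactly when $z_i:=\theta_i-\theta_{i+1}>0$, where $\theta_{n+1}:=0$. The dual function is
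$$q=\sum_i\big(5.5z_i-7\max\{z_i,0\}\big).$$
Thus all $2n$ variables $w_i,z_i$ are independent. Each stage is enabled with probability $11/14$, and the mean total backlog is exactly $2.5n$.

This law is ergodic even though $\Sigma_{w,\theta}$ can be degenerate. If $\mathcal Lf=0$, then (12) gives $Qf=0$ and $\Delta_1f=0$, and $Tf=0$ then gives $\partial_1f=0$. By (12), $\Delta_2f=0$ where $\theta_1>\theta_2$, and hence almost everywhere. Continuing along the line shows that $f$ is constant.

## VI. Conclusion

For Markovian networks with strictly feasible load, we constructed a load-oblivious price mechanism with an explicit invariant law at every gain, and proved exponential convergence under non-degeneracy conditions. The signal used in [1], whether a backlog is zero, suffices to give every queue of such a network the stationary law of an M/M/1 queue with utilisation $1/\phi$. Extensions to non-exponential service and delayed prices remain open, as does ergodicity for general networks without a connectivity condition.
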